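\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\cF{\mathcal F}
\def\cN{\mathcal N}
\def\BE{\mathbb E}
\def\kl{\mathrm{kl}}
\def\test{\mathsf{test}}
\def\flag{\mathsf{flag}}
\def\solo{\mathsf{solo}}

\title{Robust Decentralized Multi-armed Bandits:\\ The Exact Regret Frontier on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a network play a common stochastic bandit while an adversary controls some of them and rewrites the rewards of others. We determine exactly which logarithmic regret guarantees they can have without knowing where or how many the faults are. Prescribe a multiple of the single-agent Lai--Robbins regret for every agent and every fault pattern that is to be tolerated. On every network, the prescription can be met if and only if it satisfies a finite system of linear inequalities, obtained by gluing copies of the network together. Linearly many copies can be needed, so no condition on pairs of fault sets gives the answer. The same system gives the optimal polynomial regret exponent when there are more Byzantine agents than planned for. One algorithm attains the whole frontier with $o(\ln T)$ communication rounds, and it withstands an unknown additional corruption budget. As consequences, $V$ agents can obtain a speedup of order $V$ on bounded-degree networks with any fixed Byzantine minority in each neighborhood. If that minority only has its rewards corrupted, every connected network allows a speedup of order $\sqrt V$, and some allow no more.
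\end{abstract}

\section{Introduction}
In decentralized cooperative multi-agent multi-armed bandits (DeCMA2B), $V$ agents on a graph face the same $K$ arms for $T$ rounds. An isolated agent must incur regret about $\Lambda\ln T$, where $\Lambda$ is the constant of Lai and Robbins~\cite{lr}. Agents who trust one another can divide this cost among themselves.

Hu, Wang and Chen~\cite{hwc} asked what survives under two kinds of attack: corrupted rewards and Byzantine agents. Their algorithm DeMABAR is tuned to a fraction $\alpha<1/2$ of faulty neighbors, and the true fraction $\beta$ may be different. In the Byzantine setting they regard information from beyond one hop as unsafe, so their speedup is at most the size of a neighborhood. They leave open the gap between their $\ln^2T$ bound and a lower bound of order $\sum_k \ln T/((1-2\alpha)|\cN_1(i)|\Delta_k)$, quoted from~\cite{zhu}.

That gap is one part of a larger problem. Exploration can be moved from one agent to another. It can be increased when an attack becomes visible, although different agents see different evidence. Low regret under mild attacks can also be traded against safety under severe ones. We therefore ask:

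\textit{On a given network, which combinations of individual regrets, over all agents and all attacks, can a single algorithm guarantee?}

\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.6}
\begin{tabular}{|c|c|c|}
\hline
Setting & Method & Leading term of the individual regret\\
\hline
Corruption, $\beta\le\alpha$ & DeMABAR~\cite{hwc} & $O\big(H\ln^2T/((1-2\alpha)v_i^w)\big)$\\
 & DeFOLD & $\Lambda\ln T/s_i$, with $s_i\ge\sqrt{(1-\alpha-\beta)V}$\\
\hline
Byzantine, $\beta\le\alpha$ & \cite{zhu} & $O(H\ln T)$\\
 & DeMABAR~\cite{hwc} & $O\big(H\ln^2T/((1-2\alpha)v_i^1)\big)$\\
 & DeFOLD & $\Lambda\ln T/s_i$, with $s_i\ge(1-\alpha-\beta)|\cN_1(i)|$\\
\hline
Byzantine, $\beta>\alpha$ & DeFOLD & $T^{1-\omega_i+o(1)}$, with optimal exponent\\
\hline
\end{tabular}
\caption{Here $H=\sum_{\Delta_k>0}1/\Delta_k\ge2\Lambda$, and $v_i^w$ is the smallest size of a radius-$w$ ball centered within distance $w$ of $i$. The speedups $s_i$ are optimal for the worst-off agent, constants included. They are of order $V$ on good expanders.}
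\label{tab}
\end{table}

We answer this question for guarantees stated as multiples of $\Lambda\ln T$. Table~\ref{tab} shows some special cases. Our contributions are as follows.
\begin{itemize}
\item We characterize the achievable guarantees on every network and for every family of fault patterns, including patterns that mix the two attacks (Theorem~\ref{thm:main}). They form an explicit polyhedron, all of which is attained by our algorithm DeFOLD.
\item For each achievable guarantee, we find the best possible regret exponent under Byzantine attacks outside the family (Theorem~\ref{thm:exp}).
\item One algorithm is optimal for the worst-off agent under every pattern of the family simultaneously (Corollary~\ref{cor:speed}).
\item We settle the open question of~\cite{hwc}. The quoted lower bound is attained on every network by an efficient local rule. On bounded-degree expanders the same rule beats it by a factor of order $V$ (Theorem~\ref{thm:local}).
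\end{itemize}

\section{Related Work}
\paragraph{DeCMA2B.} Without faults, gossip yields nearly centralized regret~\cite{mkr}, and the centralized Lai--Robbins constant is attainable~\cite{wang}. Fan and Glynn~\cite{fg} showed that single-agent algorithms with the optimal constant can suffer polynomial regret under slight misspecification. Theorem~\ref{thm:exp} quantifies a similar effect for a misspecified fault model.

\paragraph{DeCMA2B with Adversarial Corruptions.} The corruption model is due to~\cite{lmp}, and additive dependence on the budget to~\cite{gkt}. Centralized multi-agent versions appear in~\cite{liu,ghaffari,hc}, and the decentralized version in~\cite{hwc}. These works do not identify optimal constants or the optimal dependence on the graph.

\paragraph{DeCMA2B with Byzantine Agents.} The closest works are~\cite{zhu,hwc}, which trim the reward estimates of neighbors. Vial et al.~\cite{vial} block neighbors who recommend bad arms. They assume that the normal agents are connected and that one of them is assigned the best arm. Mitra et al.~\cite{mitra} prove a worst-case lower bound $\Omega(\alpha\sqrt T)$, which shows that speedups like ours cannot hold uniformly over very small gaps.

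\paragraph{Fault-Tolerant Distributed Computing.} General families of fault sets were introduced in~\cite{hm}. Reliable broadcast is governed by cuts made of two fault sets~\cite{pp,pps}. For hypothesis testing with authenticated messages, Mallick and Chebolu~\cite{mc} express the optimal exponent through a component determined by two fault sets. Our sets $S_i(\phi,\psi)$ below are of this kind, but they do not determine the frontier. Our lower bound combines the covering argument of Fischer, Lynch and Merritt~\cite{flm} with the usual change of measure~\cite{lr,gms}. Our upper bound uses full-information messages~\cite{psl}, one-sided sequential tests~\cite{wald}, and a merging procedure in the spirit of Stallings folding~\cite{stallings}.

\section{Preliminaries}
\subsection{Problem Setup}
\paragraph{Multi-agent bandits.} The agents are the vertices of a known connected undirected graph $G=([V],E)$. There are $K\ge2$ Bernoulli arms with unknown means $\mu\in(0,1)^K$ and a unique best arm $k^*$. Let $\Delta_k=\mu_{k^*}-\mu_k$, let $\Delta=\min_{k\ne k^*}\Delta_k$, and put
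\[
\Lambda(\mu)=\sum_{k\ne k^*}\frac{\Delta_k}{\kl(\mu_k,\mu_{k^*})},
\]
where $\kl$ is the Bernoulli relative entropy. In each round, every agent is dealt an independent reward vector, pulls an arm, sees that arm's reward, and sends a message to each neighbor. The horizon $T$ is known. Agents have independent private coins and no pre-shared secrets.

\paragraph{Fault patterns.} A \emph{pattern} is a pair $\phi=(B,Z)$ of disjoint sets of agents. Agents in $B$ are \emph{Byzantine} and may send arbitrary messages, different ones to different neighbors. All other agents are \emph{normal} and follow the algorithm. Those in $Z$ are \emph{victims}, whose reward vectors the adversary may rewrite without limit. The remaining agents are \emph{clean}. In addition, the adversary may rewrite the reward vectors of clean agents in at most $C$ agent--round pairs. Rewritten rewards lie in $\{0,1\}$.

The adversary knows $\mu$, the whole past and the current reward vectors. As in~\cite{hwc}, it rewrites rewards before the agents toss their coins for the round. The agents know neither $\phi$ nor $C$. For a normal agent $i$, victim or not, let
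\[
R_i(T;\mu,\phi,C)=\sup_{\text{adversaries}}\ \sum_k\Delta_k\,\BE[\text{number of pulls of $k$ by $i$}].
\]

\paragraph{Targets.} A \emph{target} consists of a nonempty family $\cF$ of patterns and a number $c_i(\phi)\ge0$ for each $\phi\in\cF$ and each agent $i$ that is normal in $\phi$. An algorithm \emph{achieves} the target if, for all such $\phi,i$ and all $\mu$,
\begin{equation}\label{eq:target}
\limsup_{T\to\infty}\frac{R_i(T;\mu,\phi,0)}{\ln T}\le c_i(\phi)\,\Lambda(\mu).
\end{equation}
We call $1/c_i(\phi)$ the \emph{speedup}. An agent is \emph{sheltered} if it is a victim in no pattern of $\cF$. In a purely Byzantine family all agents are sheltered.

\subsection{Notation}
The set $\cN_1(i)$ consists of $i$ and its neighbors. Asymptotic notation refers to $T\to\infty$. Its constants may depend on $G$, $\mu$ and the target, but not on $C$ or the adversary.

A \emph{scenario} for a pattern $\psi$ has worlds $0,1,\dots,r$. World $0$ has pattern $\phi_0=\psi$, and the \emph{alternative} worlds have patterns $\phi_1,\dots,\phi_r\in\cF$. Each agent $j$ has an equivalence relation $\sim_j$ on the worlds in which it is normal. There is one requirement:
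\begin{equation}\label{eq:glue}
\text{if $jj'\in E$ and both agents are normal in worlds $a,a'$, then}\quad a\sim_ja'\iff a\sim_{j'}a'.
\end{equation}
Let $A_j=\{a\ge1:a\sim_j0\}$, which is empty if $j$ is Byzantine in world $0$. The scenario \emph{misleads} $i$ if $A_i\ne\emptyset$. Let $U$ be the set of agents $j$ that are clean both in world $0$ and in some world of $A_j$. The \emph{weight} of the scenario is
\begin{equation}\label{eq:weight}
\sum_{j\in U}\ \min_{a\in A_j}c_j(\phi_a).
\end{equation}
Let $\omega_i(\psi)$ be the minimum of $1$ and the weights of all scenarios for $\psi$ that mislead $i$.

Informally, world $0$ is real, a wrong arm is best in the alternative worlds, and $a\sim_ja'$ means that $j$ cannot tell the two worlds apart. The confusion lasts only if every agent in $U$ has unlucky samples. Each of them can afford only as much exploration as its cheapest alternative world allows.

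Scenarios with $r\le V+1$ suffice. Indeed, keep one minimizing world for each $j\in U$ and one world of $A_i$. Deleting the other alternative worlds can only shrink $U$, and it preserves the remaining minima.

If $i$ is normal in both $\phi$ and $\psi$, delete the Byzantine agents of both patterns from $G$. Let $S_i(\phi,\psi)$ be the set of agents in the component of $i$ that are clean in both. Declaring $0\sim_j1$ exactly on this component gives the \emph{two-world scenario} with $\phi_0=\psi$, $\phi_1=\phi$ and $U=S_i(\phi,\psi)$.

\section{Algorithm}
DeFOLD (Algorithm~\ref{alg:main}) begins with a short pilot that gives each agent a candidate arm. Each agent then tests its candidate on its own samples, once per epoch. At \emph{level} $x$, a wrong candidate of a clean agent survives an epoch with probability at most about $\rho^{-x}$, where $\rho$ is the ratio of consecutive epoch lengths. These probabilities multiply across agents. It is therefore enough that the levels of any group that could be wrong together sum to one. Test pulls occur at random times, which hides them from an adversary with a limited budget.

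Each agent carries a \emph{label}. It is $(k,\test)$ while the agent tests candidate $k$, it is $(k,\flag)$ after a failed test, and it is $\solo$ once the candidate is abandoned. A failed test alone does not make an agent abandon its candidate, because the agent might be a victim.

\begin{algorithm}[t]
\caption{DeFOLD (agent $j$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\epsilon=(\ln T)^{-1/24}$, $\rho=\lceil\ln\ln T\rceil$ and $n=\lceil\ln^2T\rceil$.
\STATE \textit{Pilot:} pull each arm $\lceil\sqrt{\ln T}\rceil$ times. Let $Y_j$ be the set of points of $(\epsilon^3\mathbb Z\cap(0,1))^K$ within sup-distance $2\epsilon^3$ of the empirical means. Set $\hat\mu\leftarrow\textsc{Spread}(Y_j)$.
\STATE Choose a candidate $k_j\in\arg\max_l\hat\mu_l$, and set $\theta=\max\{\hat\mu_{k_j}-\epsilon,\ \max_{l\ne k_j}\hat\mu_l\}$.
\STATE For each arm $l$, define the scores $z_l(1)=\ln\frac{\hat\mu_l}{\theta}$ and $z_l(0)=\ln\frac{1-\hat\mu_l}{1-\theta}$, and let $d_l=\kl(\hat\mu_l,\theta)$.
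\STATE Set label $\leftarrow(k_j,\test)$ and vote $\leftarrow k_j$.
\FOR{epoch $m=1,2,\dots$}
\STATE Run \textsc{Filter}. If it rejects, set label $\leftarrow\solo$. Otherwise it returns a level $x_j\in[0,1]$.
\STATE Set $y\leftarrow\textsc{Spread}(\{\text{vote}\})$. The default arm is $y$ if the label is $\solo$, and $k_j$ otherwise.
\STATE Play $N_m=2Kn\rho^m$ rounds. Each is a \emph{probe} with probability $\rho^{-m}$, by a fresh coin. Pull the default arm, except in the probes used below.
\IF{the label is $(k_j,\test)$}
\STATE For each arm $l$ in turn, use probes on $l$ until their scores in this epoch sum to at least $x_j\ln\rho+2$. If the epoch ends first, set label $\leftarrow(k_j,\flag)$.
\STATE \textit{Monitor:} if the scores of all $N$ probes used so far on some arm $l$, over all epochs, sum to less than $N(d_l-\epsilon^2)-\sqrt{\ln T}$, stop testing at once and set label $\leftarrow(k_j,\flag)$.
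\ELSIF{the label is $\solo$}
\STATE Use $n$ probes on each arm. If this is completed, set the vote to the arm with the best mean over these probes.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Spreading mechanism.} Victims need estimates from others. In $\textsc{Spread}(Y_j)$, agent $j$ holds a nonempty subset $Y_j$ of a common finite set. It lists all pairs $(\phi,y)$ such that $\phi\in\cF$, agent $j$ is normal in $\phi$, and either $j$ is a victim in $\phi$ or $y\in Y_j$. In each of $V$ rounds it sends its list, and then deletes every pair $(\phi,y)$ omitted by a neighbor that is normal in $\phi$. It returns the value $y$ of any surviving pair. If no pair survives, or if $j$ is sheltered, it instead returns an element of $Y_j$. Arbitrary arms are pulled during the rounds of \textsc{Spread} and \textsc{Filter}.

\paragraph{Filtering mechanism.} A \emph{run} of Algorithm~\ref{alg:filter} is specified by a pattern, the labels of the normal agents and the Byzantine messages. It is \emph{regular} if its pattern is in $\cF$ and, for some arm $k$, all clean agents have label $(k,\test)$ and all victims have label $(k,\test)$ or $(k,\flag)$. Each agent explores as much as is permitted by every regular run that explains what it saw. There are finitely many runs, so this is a finite computation that does not depend on $T$.

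\begin{algorithm}[t]
\caption{\textsc{Filter} (agent $j$)}\label{alg:filter}
\begin{algorithmic}[1]
\STATE The view at time $0$ is the agent's label.
\STATE For $V^2$ rounds, send the view to all neighbors and append the received messages to it. Replace missing or malformed messages by a fixed well-formed one.
\STATE Let $\cF_j$ be the set of patterns of regular runs in which $j$ is normal and has this final view.
\STATE If $\cF_j=\emptyset$, reject. Otherwise return $x_j=\min\{1,\min_{\phi\in\cF_j}c_j(\phi)\}$.
\end{algorithmic}
\end{algorithm}

Our main result says that this rule succeeds whenever any algorithm does. The results of this section are proved in the Appendix.

\begin{theorem}[The frontier]\label{thm:main}
A target is achievable if and only if $\omega_i(\phi)=1$ for every $\phi\in\cF$ and every agent $i$ normal in $\phi$. In that case DeFOLD achieves it with $o(\ln T)$ communication rounds. Moreover, for all such $\phi,i$ and every budget $C$,
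\[
R_i(T;\mu,\phi,C)=O\big((1+C)\ln^4T\big).
\]
\end{theorem}

Expanding the minima in~\eqref{eq:weight} turns the condition into finitely many linear inequalities. The achievable targets for a family thus form a polyhedron, which does not depend on $K$.

\begin{theorem}[Attacks outside the family]\label{thm:exp}
Fix an achievable target, any pattern $\psi$, and a sheltered agent $i$ that is clean in $\psi$. Put $\omega=\omega_i(\psi)$. For every $\mu$ and $C$, DeFOLD satisfies
\[
R_i(T;\mu,\psi,C)=O\big((1+C)^{\omega}\,T^{1-\omega}\ln^4T\big).
\]
If $\omega<1$, every algorithm that achieves the target satisfies
\[
\sup_\mu\ \liminf_{T\to\infty}\frac{\ln R_i(T;\mu,\psi,0)}{\ln T}\ge1-\omega.
\]
\end{theorem}

One point of the polyhedron is especially useful. For $\phi\in\cF$ and $i$ normal in $\phi$, define
\[
s_i(\phi)=\min\{|S_i(\phi,\psi)|:\ \psi\in\cF,\ i\text{ is normal in }\psi\}.
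\]

\begin{corollary}[Optimal speedup]\label{cor:speed}
If some $s_i(\phi)$ is zero, no target on $\cF$ is achievable. Otherwise the target $c_i(\phi)=1/s_i(\phi)$ is achievable, and every achievable target $c'$ satisfies $\max_ic'_i(\phi)\ge\max_i1/s_i(\phi)$ for each $\phi\in\cF$.
\end{corollary}

\begin{remark}
Once the family is fixed, the worst-off agent faces no trade-off between its patterns. An algorithm tuned to one pattern, and merely required to have regret $O(\Lambda\ln T)$ under the others, does no better on that pattern.
\end{remark}

\subsection{DeCMA2B with Adversarial Corruptions}
Let $\mathcal Z_\alpha$ consist of the patterns $(\emptyset,Z)$ with $|Z\cap\cN_1(j)|\le\alpha|\cN_1(j)|$ for all $j$. Under such a pattern almost all agents can be victims, since a small set can hold a majority in every neighborhood. The counting argument for such sets, which goes back to~\cite{lprs}, gives the following.

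\begin{corollary}\label{cor:corr}
Let $\cF=\mathcal Z_\alpha$ with $0<\alpha<1/2$. One algorithm gives every agent speedup at least $\sqrt{(1-\alpha-\beta)V}$ under every pattern of $\mathcal Z_\beta$, for all $\beta\le\alpha$. On regular graphs the speedup is at least $(1-\alpha-\beta)V$. There are arbitrarily large graphs of diameter three on which no algorithm gives all agents speedup above $\lceil1/\alpha\rceil\sqrt V$ throughout $\mathcal Z_\alpha$.
\end{corollary}

\subsection{DeCMA2B with Byzantine Agents}
Let $\mathcal B_\alpha$ consist of the patterns $(B,\emptyset)$ with $|B\cap\cN_1(j)|\le\alpha|\cN_1(j)|$ for all normal $j$. Take $\cF=\mathcal B_\alpha$ with any $\alpha<1$. Every member of $\cN_1(i)$ that is normal in both $\phi$ and $\psi$ lies in $S_i(\phi,\psi)$. So if a fraction $\beta$ of $\cN_1(i)$ is Byzantine in $\phi\in\cF$, Corollary~\ref{cor:speed} gives the speedup
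\[
s_i(\phi)\ge\max\{1,\ (1-\alpha-\beta)|\cN_1(i)|\}.
\]

For $\alpha<1/2$ there is also an efficient filter, related to certified propagation~\cite{koo}. Following~\cite{morris}, call a set $S$ \emph{cohesive} if $|S\cap\cN_1(j)|\ge(1-2\alpha)|\cN_1(j)|$ for all $j\in S$. Let $\sigma_j\ge1$ be any lower bound on the size of the cohesive sets that contain $j$. In the \emph{local filter}, each agent sends its label once. Agent $j$ rejects if its label is not a $\test$ label, or if more than $\alpha|\cN_1(j)|$ neighbors fail to report that same label. Otherwise it returns $x_j=1/\sigma_j$.

\begin{theorem}\label{thm:local}
With the local filter, DeFOLD achieves the speedups $\sigma_i$ on $\mathcal B_\alpha$, together with the corruption bound of Theorem~\ref{thm:main}. Each agent sends $o(\ln T)$ messages of $\lceil\log_2(2K+1)\rceil$ bits to each neighbor. One may always take $\sigma_i=\lceil(1-2\alpha)|\cN_1(i)|\rceil$. On a $d$-regular graph with second-largest adjacency eigenvalue $\lambda_2$, one may take
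\[
\sigma_i=\max\Big\{1,\ \Big(1-2\alpha-\frac{\lambda_2+1}{d+1}\Big)V\Big\}.
\]
\end{theorem}

\begin{remark}
The first choice needs only an agent's own degree, and it attains the lower bound quoted in~\cite{hwc}. For fixed $\alpha<1/2$, the second choice gives speedup proportional to $V$ on Ramanujan graphs~\cite{lps} of large constant degree. Hence that lower bound cannot hold for all algorithms with a constant independent of the network.
\end{remark}

\section{Examples}
\subsection{The Complete Graph}
Let $\cF$ consist of all sets of at most $f<V$ Byzantine agents. When $b\le f$ are present, Corollary~\ref{cor:speed} gives the optimal speedup $\max\{1,V-f-b\}$. If $f=\lfloor(V-1)/2\rfloor$, this exceeds half of the speedup $V-2b$ available when $b$ is known. Ignorance of the size of a Byzantine minority therefore costs less than a factor two.

Now let $2f<V$, and insist on the speedup $V-2f$ throughout $\cF$. Suppose that $b>f$ agents are Byzantine. Every misleading scenario has $|U|\ge\max\{1,V-f-b\}$, and a two-world scenario attains this. By Theorem~\ref{thm:exp}, the optimal regret exponent is
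\[
\frac{\min\{b-f,\ V-2f-1\}}{V-2f}.
\]
With $\alpha=f/V$ and $\beta=b/V$, it equals $(\beta-\alpha)/(1-2\alpha)$ for $\alpha<\beta<1-\alpha$.

\subsection{Pairs of Fault Sets Do Not Suffice}
\begin{proposition}
For each $r\ge2$ there is a graph with $3r+2$ agents and a Byzantine target with the following properties. Its family is closed under subsets, and each $c_i$ is nondecreasing in the Byzantine set. Every misleading scenario for a pattern of the family with fewer than $r$ alternative worlds has weight at least one. Yet the target is not achievable.
\end{proposition}
\begin{proof}
Take a clique $\{1,\dots,r\}$ and further agents $u,t,p_1,\dots,p_r,q_1,\dots,q_r$. Join $u$ and each $p_l$ to the whole clique, and add the edges $ut$, $p_lq_l$ and $q_lt$. Put $B_l=\{q_l\}\cup\{p_h:h\ne l\}$. The family consists of $\{u\}$ and all subsets of the sets $B_l$. Set $c_t\equiv1$. For a clique agent $j$, set $c_j(\{u\})=1$, and $c_j(B_l)=1$ when $l\ne j$. All other values are zero.

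By~\eqref{eq:glue}, the relation $a\sim_j0$ spreads over the component of $j$ left after deleting both Byzantine sets. Two members of the family disconnect the graph only if they are $\{u\}$ and some $B_l$. One of the two components then contains the clique, and the other contains $t$.

A misleading scenario of weight below one has $A_t=\emptyset$. So each world in $\bigcup_jA_j$ forms such a pair with world $0$, and is identified with it on the clique. If world $0$ is some $B_l$, the weight is $r$. If world $0$ is $\{u\}$, clique agent $l$ contributes one unless $B_l$ occurs among these worlds. Thus $r$ alternative worlds are needed.

Finally, take the worlds $\{u\},B_1,\dots,B_r$. At $t$ and each $q_l$, keep world $0$ alone and identify all other worlds in which the agent is normal. At every other agent, identify all worlds in which it is normal. Condition~\eqref{eq:glue} holds, because $u$ is Byzantine in world $0$, and $p_l,q_l$ are both normal only in world $0$. The weight is zero, so the target is not achievable by Theorem~\ref{thm:main}.
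\end{proof}

\section{Conclusion}
We have determined the achievable speedups of robust decentralized bandits on every network, and the optimal rate of degradation when the Byzantine assumption fails. Three limitations remain. First, the results are asymptotic for a fixed network and instance, and the general filter uses messages and computation at least exponential in $V$. Second, the speedups are those that hold for all instances; for $K\ge3$ we do not claim optimality on each instance separately. Third, our term in the additional budget $C$ carries logarithmic factors, and unlike the term stated for DeMABAR, it is not divided by a neighborhood size.

\appendix
\section{Auxiliary Lemmas}
In Appendices A and B we assume that $\omega_i(\phi)=1$ for all $\phi\in\cF$ and all $i$ normal in $\phi$.

\begin{lemma}\label{lem:spread}
Suppose that the true pattern $\phi$ is in $\cF$, and that the sets $Y_j$ of the clean agents have a common element. Then every normal agent's output from \textsc{Spread} lies in the set $Y_j$ of some clean agent.
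\end{lemma}
\begin{proof}
A normal sheltered agent is clean, so the claim holds for it. Let $y^*$ be a common element. By induction on the rounds, $(\phi,y^*)$ stays on the list of every normal agent, so no such list becomes empty.

Suppose that $(\phi',y)$ survives at a normal agent $i$. The two-world scenario for $\phi$ and $\phi'$ has weight at least one, so there is an agent $j\in S_i(\phi',\phi)$. It is joined to $i$ by a path of length less than $V$ whose agents are normal in both patterns. If $(\phi',y)$ were absent from the initial list of $j$, it would be deleted along this path. Since $j$ is clean in $\phi'$, we conclude that $y\in Y_j$. This agent is also clean in $\phi$.
\end{proof}

\begin{lemma}[Folding]\label{lem:filter}
\textsc{Filter} has the following properties.
\begin{itemize}
\item[(F1)] In a regular run with pattern $\phi$, no normal agent rejects, and $x_j\le c_j(\phi)$.
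\item[(F2)] Consider any run, with any pattern $\psi$, in which the label of a normal agent $i$ carries arm $k$. Either some normal agent whose label carries $k$ rejects, or the levels of the clean agents labeled $(k,\test)$ sum to at least $\omega_i(\psi)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (F1), the run itself shows that $\phi\in\cF_j$.

For (F2), let $J$ be the set of normal agents whose label carries $k$, and suppose that none of them rejects. Let world $0$ be the actual run. For each $j\in J$, let world $a_j$ be a regular run that gives $j$ its actual final view and minimizes $c_j$. The arm of this run is $k$, because the view contains the label of $j$.

Start with the relations generated by $0\sim_ja_j$ for $j\in J$. Repeat the following step while it is possible. If $a\sim_ja'$, and a neighbor $j'$ of $j$ is normal in both worlds with $a\not\sim_{j'}a'$, merge the two classes of $j'$. There are at most $V+1$ worlds, so the procedure stops after at most $V^2$ merges. The result satisfies~\eqref{eq:glue}, and it misleads $i$.

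We claim that after $s$ merges, $a\sim_ja'$ implies that $j$ has the same view at time $V^2-s$ in runs $a$ and $a'$. This holds for $s=0$. An agent's view at time $t\ge1$ contains its own view and the views of its normal neighbors at time $t-1$. So at time $V^2-s-1$ the old equalities still hold, and $j'$ has equal views in the two runs that trigger the next merge. Transitivity proves the claim.

In particular, equivalent worlds give an agent the same label. Each $j\in U$ is clean in a regular run that is equivalent for it to world $0$. Its actual label is therefore $(k,\test)$, so $j\in J$ and $a_j\in A_j$. It follows that $\sum_{j\in U}c_j(\phi_{a_j})$ is at least the weight of the scenario, and hence at least $\omega_i(\psi)$. Capping each term at one preserves this bound, since $\omega_i(\psi)\le1$.
\end{proof}

\section{Upper Bounds}
This appendix uses \textsc{Filter} only through (F1) and (F2). The number $L$ of epochs that start satisfies $\rho^{L-1}\le T$. Hence
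\begin{equation}\label{eq:L}
L\ln\rho\le(1+o(1))\ln T,\qquad L=o(\ln T).
\end{equation}
The pilot and all communication together take $o(\ln T)$ rounds.

\subsection{Recovery from a wrong candidate}
Fix any pattern $\psi$ and budget $C$. Throughout this subsection we condition on an arbitrary history up to the end of the pilot, including its call to \textsc{Spread}. Let $m_0\ge1$ be the least integer with $\rho^{m_0}\ge8\rho C$.

A \emph{hit} is a probe of a clean agent whose reward vector was rewritten. Rewriting precedes the probe coin, so the number of hits in epoch $m$ is conditionally dominated by a binomial variable with parameters $C$ and $\rho^{-m}$. For $m\ge m_0$ and every integer $h\ge1$,
\begin{equation}\label{eq:hits}
\Pr[\text{at least $h$ hits in epoch $m$}\mid\text{past}]\le(C\rho^{-m})^h\le(8\rho)^{-h}.
\end{equation}
Given the past, the choices of arms in a round are independent of the reward vectors dealt in that round. So the original rewards at an agent's successive pulls of arm $l$ are independent Bernoulli$(\mu_l)$ variables.

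Call a completed epoch $m\ge m_0$ \emph{spoiled} if some normal agent gets fewer than $Kn$ probes, or some clean solo agent ends it with a wrong vote. The first event has probability $e^{-\Omega(n)}$, since the expected number of probes is $2Kn$. With enough probes, a wrong vote requires at least $\Delta n/4$ hits, or a deviation of $\Delta/4$ in a mean of $n$ original rewards. By~\eqref{eq:hits} and Hoeffding's inequality,
\begin{equation}\label{eq:spoil}
\Pr[\text{some epoch is spoiled}]\le Le^{-\Omega(n)}=o(1/T).
\end{equation}

\begin{lemma}\label{lem:recover}
Let $i$ be a normal agent with a wrong candidate, and put $\omega=\omega_i(\psi)$. Let $E^i_m$ be the event that $i$ is not solo when epoch $m$ begins. Then
\[
\Pr[E^i_m]\le(2\rho)^{2V}\rho^{-\omega(m-m_0)}.
\]
\end{lemma}
\begin{proof}
The bound is trivial if $\omega=0$ or $m\le m_0$. Assume $\omega>0$, and let $k\ne k^*$ be the candidate of $i$. Consider a completed epoch $m\ge m_0$ in which $E_m^i$ holds. We first bound the probability that no normal agent changes its label in this epoch.

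Condition on the run of \textsc{Filter}. A rejection by a normal agent carrying $k$ changes a label. Otherwise, by (F2), the set $J$ of clean agents labeled $(k,\test)$ is nonempty and satisfies $\sum_{j\in J}x_j\ge\omega$.

Fix $j\in J$, with its own $\hat\mu$ and $\theta$. For $X\sim\mathrm{Bernoulli}(\mu_l)$,
\[
\BE\,e^{z_l(X)}=1+\frac{(\mu_l-\theta)(\hat\mu_l-\theta)}{\theta(1-\theta)}.
\]
We have $\hat\mu_{k^*}\le\theta\le\hat\mu_k$. If $\mu_{k^*}\ge\theta$, the expectation is at most one for $l=k^*$. If not, then $\mu_k<\theta$, and it is at most one for $l=k$. Call this arm $l_j$.

Sum, over $j\in J$, the scores of the original rewards in the probes that $j$ uses on $l_j$ in this epoch. The exponential of this sum is a nonnegative supermartingale starting at one. If there is no hit and all these tests are passed, it ends at a value of at least $e^2\rho^\omega$. By Markov's inequality and~\eqref{eq:hits}, the probability that no label changes is at most
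\[
e^{-2}\rho^{-\omega}+(8\rho)^{-1}\le\tfrac12\rho^{-\omega}.
\]

Give the labels $\test,\flag,\solo$ the values $2,1,0$. Let $h_m\le2V$ be their sum over the normal agents when epoch $m$ begins. Every label change decreases this sum, and $E^i_{m+1}\subseteq E^i_m$. Thus
\[
\Phi_m=\rho^{\omega(m-m_0)}(2\rho)^{h_m}\,\mathbb I\{E^i_m\}
\]
satisfies $\BE[\Phi_{m+1}\mid\text{past}]\le\Phi_m\,\rho^\omega\big(\frac12\rho^{-\omega}+\frac1{2\rho}\big)\le\Phi_m$ for $m\ge m_0$. The lemma follows from $\Phi_{m_0}\le(2\rho)^{2V}$.
\end{proof}

\begin{lemma}\label{lem:safe}
Suppose that either $\psi\in\cF$ and $i$ is normal, or $i$ is sheltered and clean. Put $\omega=\omega_i(\psi)$. Given any pilot history, the expected regret of $i$ is $O((1+C)^\omega T^{1-\omega}\ln^4T)$.
\end{lemma}
\begin{proof}
Let $m>m_0$, and suppose that epoch $m-1$ is not spoiled. A clean agent $j$ can then enter epoch $m$ with a wrong vote only if its candidate is wrong and $E^j_{m-1}$ holds.

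If $i$ is sheltered and clean, its default arm is its own vote. If $\psi\in\cF$, its default arm is either its candidate or the output of \textsc{Spread}. By Lemma~\ref{lem:spread}, that output is right whenever all clean votes are right. In both cases, a wrong default arm implies $E^j_{m-1}$ for some normal agent $j$ with a wrong candidate and $\omega_j(\psi)=\omega$.

By Lemma~\ref{lem:recover} and~\eqref{eq:spoil}, the default arm in epoch $m$ is wrong with probability at most
\[
V(2\rho)^{2V}\rho^{-\omega(m-1-m_0)}+o(1/T).
\]
This bound holds trivially for $m\le m_0$ as well. The epoch has at most $\min\{N_m,T\}\le N_m^\omega T^{1-\omega}$ rounds of play. So wrong default arms cost at most
\[
L\,V(2\rho)^{2V}N_{m_0+1}^{\omega}\,T^{1-\omega}+o(1).
\]
Here $N_{m_0+1}\le16Kn\rho^3(1+C)$, and every fixed power of $\rho$ is $o(\ln T)$. Probes add at most $2KnL=O(\ln^3T)$ in expectation.
\end{proof}

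Lemma~\ref{lem:safe} gives the corruption bound of Theorem~\ref{thm:main} and the upper bound of Theorem~\ref{thm:exp}.

\subsection{The exact constant}
We now prove~\eqref{eq:target}. Let $\phi\in\cF$ and $C=0$, and take $T$ large. Call the pilot \emph{good} if the empirical means of every clean agent are within $\epsilon^3$ of $\mu$. By Hoeffding's inequality it fails to be good with probability $\exp(-\Omega((\ln T)^{1/4}))$. By Lemma~\ref{lem:safe}, this event contributes $o(1)$ to the regret.

Condition on a good pilot. The grid point nearest to $\mu$ lies in $Y_j$ for every clean $j$. By Lemma~\ref{lem:spread}, every normal agent has $\|\hat\mu-\mu\|_\infty\le3\epsilon^3$. Its candidate is then $k^*$, its threshold is $\theta=\hat\mu_{k^*}-\epsilon$, and its scores satisfy $|z_l|\le b$ for a constant $b=b(\mu)$. Moreover, $d_l=\kl(\mu_l,\mu_{k^*})+o(1)$ for $l\ne k^*$, and $d_{k^*}\ge2\epsilon^2$ by Pinsker's inequality.

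\paragraph{Number of test pulls.} Suppose that a normal agent $j$ uses $N$ probes in all to test arm $l$, and that its levels never exceed $x$. In each epoch the scores of these probes sum to at most $x\ln\rho+2+b$. The monitor had not fired after the first $N-1$ of them. By~\eqref{eq:L},
\begin{equation}\label{eq:pulls}
(N-1)(d_l-\epsilon^2)\le L(x\ln\rho+2+b)+\sqrt{\ln T}\le(x+o(1))\ln T.
\end{equation}
This holds for all reward sequences, so it applies to victims too. With $x=1$ it gives $N=O(\epsilon^{-2}\ln T)<n$. In an unspoiled epoch, a testing agent therefore completes all its tests unless its monitor fires.

\paragraph{Monitors of clean agents.} The mean score of arm $l$ is
\[
d_l+(\mu_l-\hat\mu_l)(z_l(1)-z_l(0))\ge d_l-6b\epsilon^3.
\]
So the increments $\xi=z_l(X)-d_l+\epsilon^2$ are independent, have mean at least $\epsilon^2/2$, and lie in an interval of length $2b$. By Hoeffding's lemma, $\exp(-(\epsilon^2/b^2)\sum\xi)$ is a supermartingale. By Ville's inequality, the probability that any clean monitor ever fires is at most $VK\exp(-\epsilon^2\sqrt{\ln T}/b^2)$.

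If a clean monitor fires but no epoch is spoiled, all candidates and clean votes are still right, and hence so are all default arms. The regret is then $O(nL)=O(\ln^3T)$. This event contributes $o(1)$, and so do spoiled epochs by~\eqref{eq:spoil}.

\paragraph{The remaining event.} No epoch is spoiled and no clean monitor fires. By induction and (F1), every run of \textsc{Filter} is regular, no normal agent becomes solo, and $x_i\le c_i(\phi)$ in every epoch. Apart from the pilot and the communication rounds, $i$ pulls suboptimal arms only in tests. By~\eqref{eq:pulls}, it pulls $l\ne k^*$ at most $(c_i(\phi)+o(1))\ln T/\kl(\mu_l,\mu_{k^*})$ times. Multiplying by $\Delta_l$ and summing proves~\eqref{eq:target}. This establishes sufficiency in Theorem~\ref{thm:main}. \qed

\section{Lower Bounds}
Fix an algorithm that achieves the target, and a scenario for a pattern $\psi$ that misleads $i$ and has weight $w<1$. Let $\mu$ have best arm $1$. Obtain $\mu'$ by raising the mean of arm $2$ to $\mu_2'>\mu_1$, and put
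\[
\kappa=\Lambda(\mu)\,\kl(\mu_2,\mu_2')/\Delta_2.
\]
We can make $\kappa$ arbitrarily close to one. First take $\mu_2$ close to $\mu_1$, so that arm $2$ dominates $\Lambda(\mu)$. Then take $\mu'_2$ close to $\mu_1$.

\paragraph{The glued network.} Create one node $(j,[a])$ for each agent $j$ and each class $[a]$ of $\sim_j$. Join $(j,[a])$ to $(j',[a])$ whenever $jj'\in E$ and both agents are normal in world $a$. By~\eqref{eq:glue}, a copy of $j$ is adjacent to at most one copy of each neighbor $j'$. Let every copy of $j$ run the code of agent $j$ with independent coins. Where it has no adjacent copy of a neighbor, it receives empty messages.

We define two laws on this system. Under $P$, a copy of $j$ draws rewards from $\mu$ if its class contains an alternative world in which $j$ is clean. All other nodes draw from $\mu'$. The law $P'$ differs only in that the nodes $(j,[0])$ with $j\in U$ draw from $\mu'$.

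Fix a world $a$. The nodes $(j,[a])$ induce a copy of the subgraph of $G$ on the normal agents of $\phi_a$. Every other node adjacent to them is a copy of a Byzantine agent of $\phi_a$. An adversary on $G$ with pattern $\phi_a$ can therefore simulate all the other nodes and deliver their messages. It can also give each victim rewards from either instance.

Under $P$, all clean agents of an alternative world $a$ draw from $\mu$. So that world is a legitimate execution with instance $\mu$, pattern $\phi_a$ and $C=0$. Under $P'$, all clean agents of world $0$ draw from $\mu'$. So world $0$ is a legitimate execution with instance $\mu'$, pattern $\psi$ and $C=0$.

\paragraph{Change of measure.} Let $n_j$ count the pulls of arm $2$ by the node $(j,[0])$. This node plays the part of $j$ in every world $a\in A_j$. By~\eqref{eq:target},
\[
\Delta_2\,\BE_P[n_j]\le\Big(\min_{a\in A_j}c_j(\phi_a)+o(1)\Big)\Lambda(\mu)\ln T\qquad(j\in U).
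\]
The chain rule for relative entropy, applied to the observed history of the system, gives
\[
\mathrm{KL}(P\,\|\,P')=\kl(\mu_2,\mu_2')\sum_{j\in U}\BE_P[n_j]\le(\kappa w+o(1))\ln T.
\]
Let $D$ be the event that $(i,[0])$ pulls arm $1$ at least $T/2$ times. Since $A_i\ne\emptyset$, this node has regret $O(\ln T)$ for $\mu$ under $P$, and so $P(D)\to1$. Data processing gives $\mathrm{KL}(P\|P')\ge P(D)\ln(1/P'(D))-\ln2$. Hence $P'(D)\ge T^{-\kappa w-o(1)}$, and
\[
R_i(T;\mu',\psi,0)\ge(\mu_2'-\mu_1)\frac T2\,P'(D)\ge T^{1-\kappa w-o(1)}.
\]
If $\psi\in\cF$, choosing $\kappa w<1$ contradicts~\eqref{eq:target}. This proves necessity in Theorem~\ref{thm:main}. For general $\psi$, take $w=\omega_i(\psi)$ and let $\kappa\to1$ to obtain the lower bound of Theorem~\ref{thm:exp}. \qed

\section{The Corrupted and Byzantine Settings}
\begin{proof}[Proof of Corollary~\ref{cor:speed}]
By Theorem~\ref{thm:main} applied to two-world scenarios, an achievable target $c'$ satisfies $\sum_{j\in S_i(\phi,\psi)}c'_j(\phi)\ge1$ for all $\phi,\psi\in\cF$ in which $i$ is normal. This gives both negative statements.

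Now let all $s_i(\phi)$ be positive, and consider a scenario for $\psi\in\cF$ that misleads $i$. If $a\in A_j$, then~\eqref{eq:glue} gives $S_j(\phi_a,\psi)\subseteq U$. Taking $j=i$ shows that $U\ne\emptyset$. Taking $j\in U$ shows that $1/s_j(\phi_a)\ge1/|U|$ for all $a\in A_j$. So the weight is at least one, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
Let $\phi\in\mathcal Z_\beta$ and $\psi\in\mathcal Z_\alpha$, and put $\eta=1-\alpha-\beta>0$. As $G$ is connected, $S=S_i(\phi,\psi)$ is the set of all agents that are clean in both patterns. It satisfies $|S\cap\cN_1(j)|\ge\eta|\cN_1(j)|$ for every $j$. So the neighborhoods of members of $S$ cover the graph, and each has size at most $|S|/\eta$. Therefore $V\le|S|^2/\eta$. On a regular graph, summing the same inequality over $j$ gives $|S|\ge\eta V$. Corollary~\ref{cor:speed} yields both speedups.

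For the last claim, let $q=\lceil1/\alpha\rceil$ and $h\ge2$. Split a clique of size $qh$ into $h$ groups of size $q$. For each group, add $h$ new agents joined to exactly that group. The graph has diameter three and $V\ge h^2$. The new agents form a fraction $1/(q+1)\le\alpha$ of every neighborhood, so they may all be victims. For that pattern $s_i(\phi)\le qh\le q\sqrt V$, and Corollary~\ref{cor:speed} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
All agents are sheltered, so \textsc{Spread} needs no messages. We check (F1) with $c_j=1/\sigma_j$, and (F2) with the bound $1$ for patterns in $\mathcal B_\alpha$. Appendix B then applies with $\omega=1$.

In a regular run only Byzantine neighbors fail to report the common label, so (F1) holds. For (F2), let $J$ be the set of normal agents whose label carries $k$, and suppose that none of them rejects. All of them are labeled $(k,\test)$. For $j\in J$, at least a fraction $1-\alpha$ of $\cN_1(j)$ reports this label, and at most a fraction $\alpha$ is Byzantine. So $J$ is cohesive. Hence $\sigma_j\le|J|$ for all $j\in J$, and $\sum_{j\in J}1/\sigma_j\ge1$.

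The first choice of $\sigma_i$ is valid by the definition of a cohesive set. For the second, let $A$ be the adjacency matrix, and let $S$ be a nonempty cohesive set. Split $\mathbf 1_S$ into its constant and orthogonal parts, and use $\lambda_2\ge-1$:
\[
(1-2\alpha)(d+1)|S|\le\mathbf 1_S^\top(A+I)\mathbf 1_S\le(d+1)\frac{|S|^2}{V}+(\lambda_2+1)|S|.
\]
Rearranging gives the stated bound on $|S|$.
\end{proof}

\end{document}
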